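# Converses to Entropy-based Pruning: Which Bayesian Networks Can Be Optimal under BIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact learning of Bayesian networks relies on bounds that rule out structures before they are scored. Under the Bayesian Information Criterion (BIC) with $N$ records, a node has at most $\log_2N-\log_2\log_2N+2$ parents. De Campos, Scanagatta, Corani and Zaffalon showed that small entropies force smaller families, and conjectured that further bounds exist only in particular cases. We prove converses that apply to whole graphs, for all sufficiently large $N$. On $n\le N^{1/1000}$ binary variables, every directed acyclic graph whose in-degree stays an absolute constant below the known bound is, up to Markov equivalence, the unique BIC optimum of some data set with $N$ records. With $O(\log\log N)$ in place of the constant, this holds for $n\le\exp((\log_2N)^{1.1})$. For $n\le N^{1/1000}$, arbitrary declared state spaces and a common upper bound on the entropies, the entropy bound is likewise sufficient, up to a polylogarithmic factor in table size. We also prove that further bounds do exist when $n\ge\exp(C\log^2N)$ for a large constant $C$, and when the entropies are very unequal.

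## 1 Introduction

A Bayesian network [18] describes a joint distribution by a directed acyclic graph (DAG) with a conditional probability table at each node. Learning the graph from data is NP-hard [7], so exact methods depend on theorems that discard candidates without losing the optimum. For the BIC score [21], the oldest such theorems bound the in-degree in terms of the number $N$ of records [4, 23]. De Campos et al. [10] sharpened them using the entropies of a node and of its parents. They closed with the conjecture that, special situations aside, no more bounds remain to be found.

These bounds concern one family (a node with its parents) at a time, and a parity example shows that a single family can nearly attain the in-degree bound. This says little about whole networks. All families must obtain their likelihood from the same $N$ records. They must also withstand competitors that reverse arcs or use a sibling in place of several parents. One might therefore expect limits on the number of large families, on their overlaps, on out-degrees or on treewidth. Any such limit would be a new pruning rule.

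We show that, over a wide range, there are no such limits. Say that a data set *selects* a DAG if the BIC optima are exactly the DAGs Markov equivalent to it. Let $N$ be sufficiently large, let $L=\log_2N$, and let $n$ be the number of variables.

1. For binary variables and $n\le N^{1/1000}$, every DAG of in-degree at most $L-\log_2L-C_0$ is selected by some data set, where $C_0$ is an absolute constant (Theorem 1). No DAG of in-degree above $L-\log_2L+2$ is ever selected.
2. For arbitrary declared state spaces, $n\le N^{1/1000}$ and $0<h\le1$, every DAG whose tables have at most $Nh/L^{20}$ entries is selected by a data set whose variables all have entropy at most $h$ (Theorem 2). By [10], the table of a node with parents cannot then exceed $8Nh/\ln N$ entries.
3. For binary variables and $n\le\exp(L^{1.1})$, which covers every polynomial in $N$, every DAG of in-degree at most $L-14\log_2L$ is selected by some data set (Corollary 2). This follows from a theorem that approximately prescribes the entropies of all relevant sets of variables at once (Theorem 3).

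Within these ranges and margins, the results prove the conjecture for every rule that knows only $N$, the state spaces and a common bound on the entropies. Such a rule may examine the entire graph. Rules that read joint counts are not covered.

It is known that every DAG is selected for *some* $N$, because faithful distributions exist [17] and BIC is consistent (see [6]). That argument gives no bound on $N$. Finite-sample analyses [11, 24, 5] express their bounds through an accuracy parameter or the dependence margins of a given distribution. We know of no earlier result that realizes every graph near the pruning threshold.

Section 2 sets up notation and Section 3 recalls the known bounds. Section 4 proves the first two converses and Section 5 proves the third. Section 6 gives two new bounds that limit possible extensions, and Section 7 concludes.

## 2 Structure learning of Bayesian networks

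A data set consists of $N$ complete records of variables $X_1,\dots,X_n$, which we identify with their indices. Each state space $\Omega_i$ is declared in advance and has at least two states, not all of which need occur. We write $\Omega_S=\prod_{i\in S}\Omega_i$. The symbols $\mathrm H$ and $\mathrm I$ denote empirical entropy and mutual information, with natural logarithms. Put $\lambda=\frac12\ln N$. A DAG $\mathcal G$ with parent sets $\Pi_i$ and families $\Pi_i^+=\Pi_i\cup\{i\}$ has score
$$\mathrm{BIC}(\mathcal G)=\mathrm{LL}(\mathcal G)-\lambda\sum_i(|\Omega_i|-1)|\Omega_{\Pi_i}|,\qquad \mathrm{LL}(\mathcal G)=-N\sum_i\mathrm H(X_i|\Pi_i).$$

For a cell $(x,y,s)$ in the table of $(X,Y,S)$, let $c=N_{xys}$ be its count and let $\mu=N_{xs}N_{ys}/N_s$. Then
$$N\,\mathrm I(X;Y|S)=\sum_{\text{cells}}\Big(c\ln\frac c\mu-c+\mu\Big),\qquad c\ln\frac c\mu-c+\mu\ge(\sqrt c-\sqrt\mu)^2.\tag{1}$$

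We describe a DAG by the collection
$$\mathcal C(\mathcal G)=\{\{i\}\cup R:\ 1\le i\le n,\ R\subseteq\Pi_i\},$$
which is the support of its characteristic imset [13]. Two DAGs are Markov equivalent exactly when these collections coincide [13]. A set belongs to $\mathcal C(\mathcal G)$ exactly when it lies in the family of its last element in a topological order.

Every set function $F$ with $F(\varnothing)=0$ can be written uniquely as $F(S)=\sum_{\varnothing\ne T\subseteq S}f(T)$. Define
$$F[\mathcal G]=\sum_i\big(F(\Pi_i^+)-F(\Pi_i)\big)=\sum_{T\in\mathcal C(\mathcal G)}f(T).\tag{2}$$
The number of parameters of $\mathcal G$ is the total weight of $\mathcal C(\mathcal G)$, where $T$ has weight $w(T)=\prod_{i\in T}(|\Omega_i|-1)\ge1$.

When comparing $\mathcal G$ with a competitor $\mathcal G'$, whose parent sets are $\Pi'_i$, we write
$$\mathcal A=\mathcal C(\mathcal G')\setminus\mathcal C(\mathcal G),\qquad\mathcal M=\mathcal C(\mathcal G)\setminus\mathcal C(\mathcal G'),\qquad d=d(\mathcal G,\mathcal G')=|\mathcal A|+|\mathcal M|$$
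for the *added* sets, the *missing* sets and the distance. We fix a topological order of each graph. The *label* of a nonempty set is the pair $(i,j)$ of its last elements in the orders of $\mathcal G$ and $\mathcal G'$, respectively.

For binary variables put $D(S)=|S|\ln2-\mathrm H(S)$. Then
$$\mathrm{BIC}(\mathcal G')-\mathrm{BIC}(\mathcal G)=N\big(D[\mathcal G']-D[\mathcal G]\big)-\lambda(|\mathcal A|-|\mathcal M|).\tag{3}$$
When the two values are coded as $\pm1$, we write $X_T=\prod_{i\in T}X_i$.

Throughout, $N$ is sufficiently large, and asymptotic estimates are uniform over the graphs and sets concerned. The notation $\tilde O$ hides a fixed power of $L$, and $a=b\pm c$ means $|a-b|\le c$. We use the inequalities of Pinsker, Hoeffding, Chernoff and Bernstein in their standard forms.

## 3 Pruning rules

We need two known bounds. The first goes back to Bouckaert [4] and Tian [23]; see also [9]. The second is Theorem 2 of [10] with unconditional entropies, up to a constant factor. We include their short proofs.

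**Lemma 1.** *In an optimal DAG:*

*(a) every node satisfies $2^{|\Pi_i|}\le1+N/\lambda$, and hence $|\Pi_i|\le L-\log_2L+2$;*

*(b) every arc $j\to i$ satisfies $\lambda|\Omega_{\Pi_i^+}|\le4N\min\{\mathrm H(X_i),\mathrm H(X_j)\}$.*

*Proof.* Deleting all parents of $i$ loses at most $N\ln|\Omega_i|\le N(|\Omega_i|-1)$ in likelihood and saves $\lambda(|\Omega_i|-1)(|\Omega_{\Pi_i}|-1)$ in penalty. This gives (a).

Deleting only $j$ loses $N\,\mathrm I(X_i;X_j|\Pi_i\setminus\{j\})$, which is at most $N$ times either entropy. It saves $\lambda(|\Omega_i|-1)(|\Omega_j|-1)|\Omega_{\Pi_i\setminus\{j\}}|\ge\lambda|\Omega_{\Pi_i^+}|/4$. This gives (b). ∎

Later work adapted such rules to near-optimal networks [14] and strengthened their counterparts for the BDeu score [8]. Those rules also concern individual families.

Call a DAG *admissible* if its in-degree is at most $L$. By Lemma 1(a), a data set selects $\mathcal G$ as soon as every admissible $\mathcal G'$ with $d>0$ has a smaller score than $\mathcal G$.

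## 4 Converses to the pruning rules

We will control the entropy of a set $S$ only up to an error proportional to $2^{|S|}$. That looks too coarse, since two graphs with different large families may differ by a single parameter. The first lemma shows that the errors cancel to the required extent.

By (2), we can write $F[\mathcal G']-F[\mathcal G]=\sum_{S\ne\varnothing}u(S)F(S)$ for an integer vector $u$ that does not depend on $F$. This vector is a difference of standard imsets [22]. It is supported on the families and parent sets of the two graphs, and $\sum_S|u(S)|\le4n$. Define $\|u\|=\sum_S|u(S)|2^{|S|}$.

**Lemma 2.** *For any two DAGs, $\|u\|\le27d$.*

*Proof.* Fix a label $(i,j)$ that occurs, and put $J=\{i,j\}$, where possibly $i=j$. Let $W$ consist of the variables that precede $i$ in the first order and precede $j$ in the second. The sets with this label are the sets $J\cup A$ with $A\subseteq W$.

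For $B\subseteq W$, call $\{J\cup A:A\subseteq B\}$ the cube of $B$. The members of $\mathcal C(\mathcal G)$ with our label form the cube of $W\cap\Pi_i$ if $J\subseteq\Pi_i^+$, and there are none otherwise. Similarly, those of $\mathcal C(\mathcal G')$ form the cube of $W\cap\Pi'_j$, or there are none.

By inclusion and exclusion, the sum of $f$ over the cube of $B$ is
$$\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F(B\cup J').$$
Its coefficient vector has norm at most $3^{|J|}2^{|B|}$, hence at most nine times the size of the cube.

If the two graphs have the same sets with this label, their contributions cancel. Otherwise let $a$ and $a'$ be the sizes of the two collections, and let $b$ be the size of their intersection. Either $b=0$, or one cube is at least twice as large as the intersection. In both cases $a+a'\ge3b$, so $a+a'\le3(a+a'-2b)$. The label thus contributes at most 27 times the number of its sets in $\mathcal A\cup\mathcal M$. Summing over labels proves the lemma. ∎

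As a consequence, sampling noise benefits a competitor only in proportion to its distance from the generating graph.

**Lemma 3.** *Let $P$ be a strictly positive distribution on $n\le N^{1/1000}$ binary variables that factorizes according to $\mathcal G$. For $N$ independent records from $P$, with probability $1-o(1)$, every DAG $\mathcal G'$ satisfies*
$$\mathrm{LL}(\mathcal G')-\mathrm{LL}(\mathcal G)\le\tfrac14\lambda\,d(\mathcal G,\mathcal G').$$

*Proof.* Let $\Lambda(S)$ be the log-probability under $P$ of the columns in $S$. Let $K(S)$ be $N$ times the Kullback–Leibler divergence of their empirical distribution from their true one. Then $-N\,\mathrm H(S)=\Lambda(S)+K(S)$, so $\mathrm{LL}(\mathcal G')=\Lambda[\mathcal G']+K[\mathcal G']$.

Agrawal [1, Theorem I.3] gives $\mathbb E e^{K(S)/2}\le2^{|\Omega_S|-1}$. Therefore
$$\Pr\big(K(S)>x\big)\le2^{2^{|S|}}e^{-x/2}.\tag{4}$$
Put $\kappa=\lambda/216$. Since $2^s\ge2s$,
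$$\sigma:=\sum_{S\ne\varnothing}e^{-\kappa2^{|S|}/4}\le\sum_{s\ge1}\big(nN^{-1/864}\big)^s=o(1).$$
By (4), with probability at least $1-\sigma$ we have $0\le K(S)\le\kappa2^{|S|}$ for every $S$. In that event $K[\mathcal G']-K[\mathcal G]\le\kappa\|u\|$ for every $\mathcal G'$.

Next, $\exp(\Lambda[\mathcal G']-\Lambda[\mathcal G])$ is the likelihood ratio of the distribution $\prod_iP(X_i|\Pi'_i)$ against $P$, so it has mean one. By Markov's inequality it exceeds $e^{\kappa\|u\|}$ with probability at most $e^{-\kappa\|u\|}$. (This is the no-hypercompression inequality [12].) The event depends on $\mathcal G'$ only through $u$. Summing over all nonzero integer vectors gives
$$\sum_{u\ne0}e^{-\kappa\|u\|}=\prod_{S\neq\varnothing}\Big(1+2\sum_{m\ge1}e^{-\kappa m2^{|S|}}\Big)-1\le e^{4\sigma}-1=o(1).$$
Outside these events, $\mathrm{LL}(\mathcal G')-\mathrm{LL}(\mathcal G)\le2\kappa\|u\|\le\lambda d/4$ by Lemma 2. ∎

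We can now prove the converse to Lemma 1(a).

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal G$ be a DAG on $n\le N^{1/1000}$ binary variables, with in-degree at most $L-\log_2L-C_0$. Then there is a strictly positive distribution, factorizing according to $\mathcal G$, from which $N$ independent records select $\mathcal G$ with probability $1-o(1)$.*

*Proof.* Let $\varepsilon=2^{-m}\le1/4$, where $m$ is an integer constant chosen at the end. Put
$$C_0=2m+1,\qquad k=\lfloor L-\log_2L-C_0\rfloor,\qquad\theta^2=4\lambda/N,\qquad\eta=N^{-1/4}.$$
Then $2^k\theta^2\le\varepsilon^2$ and $\theta=\tilde O(\eta^2)$. Constants in $\tilde O$ may depend on $\varepsilon$, while those in $O$ do not.

All sets $S$ in this proof have at most $2L$ elements. There are $o(e^{L^2})$ pairs $(i,S)$, so failure probabilities of $O(e^{-L^2})$ can be summed over them. Number the variables topologically and code their values as $\pm1$.

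*Step 1: the distribution.* Suppose that a strictly positive law $P$ of $X_1,\dots,X_{i-1}$ has been defined. Norms and inner products refer to this law. Conditional expectation given $S\subseteq\{1,\dots,i-1\}$ is an orthogonal projection $E_S$ of rank $2^{|S|}$.

Call a configuration $\pi$ of $\Pi_i$ *heavy* if $P(\pi)\ge2^{-|\Pi_i|-1}$. The functions $e_\pi=\mathbf 1_\pi/\sqrt{P(\pi)}$ are orthonormal. For signs $\sigma_\pi$ to be chosen, let
$$\xi_i=\theta\sum_{\pi\text{ heavy}}\sigma_\pi e_\pi,\qquad\ell_i=\sum_{R\subseteq\Pi_i,\ 1\le|R|\le2}X_R,\qquad g_i=\xi_i+\eta\ell_i.$$
Given its predecessors, $X_i$ takes the value $x$ with probability $(1+xg_i)/2$. We have $|\xi_i|\le\sqrt2\,\varepsilon$ and $|\eta\ell_i|=\tilde O(\eta)$, so $|g_i|\le1/2$.

Put $\tau_i(S)=\sum_{\pi\text{ heavy}}\|E_Se_\pi\|^2$, which is at most $\min\{2^{|S|},2^k\}$. We choose the signs so that, for all $S\subseteq\{1,\dots,i-1\}$ under consideration,
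$$\|E_S\xi_i\|^2=\theta^2\tau_i(S)\pm\big(\varepsilon\theta^22^{|S|}+\tilde O(\theta^2)\big),\qquad|\langle\xi_i,E_S\ell_i\rangle|=\tilde O(\theta).\tag{5}$$

Random signs achieve this. The second estimate is Hoeffding's inequality. For the first, the Hanson–Wright inequality [20] gives
$$|\sigma^\top B\sigma-\operatorname{tr}B|=O\big(\|B\|_F\sqrt t+\|B\|_{\rm op}\,t\big)$$
with probability at least $1-2e^{-t}$. Take $t=L^2$, and let $B$ be the Gram matrix of the vectors $E_Se_\pi$ with $\pi$ heavy. Its eigenvalues lie in $[0,1]$, so $\|B\|_F^2\le\operatorname{tr}B=\tau_i(S)\le2^{|S|}$. The error is therefore at most $\varepsilon2^{|S|}+\tilde O(1)$.

*Step 2: marginals are nearly uniform.* Let $D_P$ be defined like $D$, with entropies under $P$. For a set $S$ of predecessors of $i$, put $b=E_Sg_i$. Then
$$D_P(S\cup\{i\})-D_P(S)=\mathbb E\,\psi(b),\qquad \frac{b^2}2\le\psi(b):=\sum_{r\ge1}\frac{b^{2r}}{2r(2r-1)}\le\frac{b^2+b^4}2.\tag{6}$$
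By (5), this increment is at most $\|b\|^2\le4\theta^22^{|S|}+\tilde O(\eta^2)$.

Let $\Delta(S)$ be the total variation distance between the law of $S$ and the uniform law. Adding the elements of any $S$ in order, and then applying Pinsker's inequality, gives
$$D_P(S)\le4\theta^22^{|S|}+\tilde O(\eta^2),\qquad\Delta(S)\le2\theta2^{|S|/2}+\tilde O(\eta).\tag{7}$$
In particular, $\Delta(S)\le\beta:=3\sqrt\varepsilon$ whenever $|S|\le k+m$.

*Step 3: the trace.* We claim that
$$\tau_i(S)=2^{|S\cap\Pi_i|}\pm4\beta2^{|S|}.\tag{8}$$
If $|S|>k+m$, both $\tau_i(S)$ and $2^{|S\cap\Pi_i|}$ lie between $0$ and $2^k\le\varepsilon2^{|S|}$, so (8) holds.

Suppose $|S|\le k+m$. Summing over configurations $s$ of $S$, we have
$$\tau_i(S)=\sum_s\phi(s),\qquad\phi(s)=\sum_{\pi\text{ heavy}}P(\pi|s)P(s|\pi)\in[0,1].$$
Hence $2^{-|S|}\tau_i(S)=\mathbb E\phi\pm\beta$. A configuration that is not heavy satisfies $P(\pi)\le2^{-|\Pi_i|}-P(\pi)$. Such configurations thus have total probability at most $\Delta(\Pi_i)\le\beta$. Consequently
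$$2^{-|S|}\tau_i(S)=\gamma\pm2\beta,\qquad\gamma=\sum_\pi P(\pi)\sum_sP(s|\pi)^2.$$

Cauchy–Schwarz gives $\gamma\ge2^{-|S\setminus\Pi_i|}$. For an upper bound, take $U\subseteq S\setminus\Pi_i$ of size $\min\{m,|S\setminus\Pi_i|\}$, with configurations $y$. The function $(y,\pi)\mapsto P(y|\pi)$ has values in $[0,1]$ and uniform mean $2^{-|U|}$. So
$$\gamma\le\sum_{y,\pi}P(y,\pi)P(y|\pi)\le2^{-|U|}+\Delta(U\cup\Pi_i)\le2^{-|S\setminus\Pi_i|}+\varepsilon+\beta.$$
This proves (8).

*Step 4: the true entropies.* Expand $\|E_S\ell_i\|^2$ into the terms $\langle E_SX_R,E_SX_{R'}\rangle$.

- If $R=R'\subseteq S$, the term equals one.
- If $R\ne R'$ and both lie in $S$, its absolute value is at most $2\Delta(S)$.
- If, say, $R\not\subseteq S$, the term is the mean of $X_R\,E_SX_{R'}$. This function is bounded by one and has uniform mean zero, so the term has absolute value at most $2\Delta(S\cup R)$.

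Let $\nu_i(S)$ count the subsets of $S\cap\Pi_i$ of size one or two. By (7) and the inequality of arithmetic and geometric means,
$$\big|\eta^2\|E_S\ell_i\|^2-\eta^2\nu_i(S)\big|=\tilde O\big(\eta^2\theta2^{|S|/2}+\eta^3\big)\le\varepsilon\theta^22^{|S|}+\tilde O(\eta^3).$$
By (5), the cross term in $\|b\|^2$ is $\tilde O(\eta\theta)=\tilde O(\eta^3)$. Also $\mathbb Eb^4\le16\varepsilon^2\|E_S\xi_i\|^2+\tilde O(\eta^4)$. Together with (5) and (8), these estimates show that the increment (6) equals
$$\tfrac12\theta^22^{|S\cap\Pi_i|}+\tfrac12\eta^2\nu_i(S)\pm\big(O(\sqrt\varepsilon)\theta^22^{|S|}+\tilde O(\eta^3)\big).$$
Summing increments and multiplying by $N$, we obtain
$$ND_P(S)=\sum_{T\in\mathcal C(\mathcal G),\,T\subseteq S}\Big(2\lambda+\tfrac12\sqrt N\,\mathbf 1_{|T|\in\{2,3\}}\Big)\pm\Big(O(\sqrt\varepsilon)\lambda2^{|S|}+\tilde O(N^{1/4})\Big).\tag{9}$$

*Step 5: the empirical entropies.* With $K$ as in Lemma 3, $ND(S)-K(S)$ is a sum of $N$ independent copies of
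$$Z=\sum_{i\in S}\ln(1+X_ib_i),\qquad b_i=E_{S\cap\{1,\dots,i-1\}}\,g_i.$$
We have $\mathbb EZ=D_P(S)$ and $|Z|\le|S|$. By (6), $\mathbb EZ^2\le4|S|\sum_i\mathbb Eb_i^2\le8|S|D_P(S)$.

Bernstein's inequality and (7) bound the deviation of this sum from its mean by $\tilde O(2^{|S|/2}+N^{1/4})$. By (4), $0\le K(S)\le2(2^{|S|}+L^2)$. Both statements hold for all $S$ with probability $1-o(1)$. Hence (9) also holds with $D$ in place of $D_P$.

*Step 6: the competitors.* Let $\mathcal G'$ be admissible, with $d>0$. If $\mathcal M=\varnothing$, Lemma 3 gives $\mathrm{BIC}(\mathcal G')-\mathrm{BIC}(\mathcal G)\le\lambda d/4-\lambda d<0$.

Otherwise take $T\in\mathcal M$, with label $(i,j)$. Some $v\in T\setminus\{j\}$ lies outside $\Pi'_j$. Then $\{i,j,v\}$ is a missing set with two or three elements. Insert (9) into (3), using (2). Bound the first error term by Lemma 2, and the second by $\sum_S|u(S)|\le4n$. This yields
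$$\mathrm{BIC}(\mathcal G')-\mathrm{BIC}(\mathcal G)\le-\lambda d-\tfrac12\sqrt N+O(\sqrt\varepsilon)\lambda d+\tilde O(nN^{1/4}).$$
The right side is negative if $\varepsilon$ is a small enough absolute constant and $N$ is large. ∎

The random part $\xi_i$ spreads the dependence evenly, so that each parameter of $\mathcal G$ earns about twice its penalty on average. Randomness is unreliable on very small sets, and the much weaker term $\eta\ell_i$ protects those. One consequence is that the number of records needed for a graph of large in-degree hardly depends on its shape.

**Corollary 1.** *Let $\mathcal G$ be a DAG on $n\ge2$ binary variables, with maximum in-degree $k\ge1000\log_2n$. The smallest $N\ge2$ for which some data set selects $\mathcal G$ is $\Theta(k2^k)$.*

*Proof.* The inequality $2^k\le1+N/\lambda$ of Lemma 1(a) holds for every $N\ge2$ and gives the lower bound. For the upper bound, apply Theorem 1 with $N=Ck2^k$ and a large constant $C$. ∎

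We turn to Lemma 1(b). Nearly uniform distributions are no longer available, so we use rare events that spread along the arcs.

**Theorem 2.** *Let $N$ be sufficiently large, $n\le N^{1/1000}$ and $0<h\le1$, with arbitrary declared state spaces. Let $\mathcal G$ be a DAG with*
$$q:=\max_i|\Omega_{\Pi_i^+}|\le Nh/L^{20}.$$
*Then $\mathcal G$ is selected by a data set with $N$ records in which every variable has entropy at most $h$. This data set uses two states of each variable.*

*Proof.* Put $p=hL^{-9}$ and $\varepsilon=L^{-4}$. Since $q\ge2$, we have $Np\ge2L^{11}$. Generate each record as follows. Independently, make each node a *seed* with probability $p$ and each arc *open* with probability $\varepsilon$. A variable equals 1 if it is a seed or can be reached from one along open arcs, and 0 otherwise. This noisy-OR distribution [18] is strictly positive on $\{0,1\}^n$ and factorizes according to $\mathcal G$. Unused states do not affect likelihoods, so Lemma 3 applies.

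*Step 1: three probabilities.* At most $L^m$ directed paths of length $m$ end at a given node. Hence
$$P(X=1)\le p\sum_{m\ge0}(L\varepsilon)^m\le2p.\tag{10}$$

Let $A$ be the node set of a tree with $m\le2$ arcs directed away from its root. Let $S$ be disjoint from $A$, with $|S|\le L$. Then
$$P(\text{all of }A\text{ equal }1,\ \text{all of }S\text{ equal }0)\ge p\varepsilon^m/2.\tag{11}$$
To see this, condition on the root being a seed and the tree being open. A node of $S$ then equals 1 only through an open path that starts at a seed outside $A$ and avoids $A$, or that starts in $A$ and immediately leaves it for good. The total probability of such paths is at most $L(2p+2L\varepsilon)\le1/2$.

Finally, if $X\to Z\leftarrow Y$ with $X,Y$ nonadjacent, then
$$P(X=Y=Z=1)\le56pL^{-9}.\tag{12}$$
Indeed, on this event we can follow open arcs backwards from each of the three nodes, through nodes of value 1, until we meet a seed or a node already visited. This gives a forest directed away from seeds. There are at most $(3L)^m$ such forests with $m$ arcs. Each has at least two roots or at least three arcs, because the two arcs within $\{X,Y,Z\}$ both enter $Z$. The probability is therefore at most $2p^2+2p(3L\varepsilon)^3$, which gives (12).

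By Chernoff bounds, with probability $1-o(1)$ the empirical frequencies of all these events obey (10)–(12) up to a factor of two. Fix such a sample that also satisfies Lemma 3. Each entropy is then at most $4p\ln(e/(4p))\le h$.

*Step 2: local dependence.* Call $X,Y\notin S$ *linked given $S$* if, in $\mathcal G$, they are adjacent, or have a common parent outside $S$, or have a common child in $S$. Such configurations also underlie adjacency and orientation faithfulness [19]. We claim that, for linked variables and $|S|\le L$,
$$N\,\mathrm I(X;Y|S)\ge\Gamma:=Np\varepsilon^2/100.\tag{13}$$

Apply (1) to one cell with $X=Y=1$. In the first two cases, set all of $S$ to 0. Then $c\ge Np\varepsilon^2/4$ and $\mu\le(4Np)^2/(N/2)=o(Np\varepsilon^2)$.

In the remaining case $X$ and $Y$ are nonadjacent. Set their common child to 1 and the rest of $S$ to 0. Then $\mu\ge(Np\varepsilon/4)^2/(4Np)=Np\varepsilon^2/64$, while $c=o(Np\varepsilon^2)$ by (12). This proves (13).

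*Step 3: counting missing sets.* Let $\mathcal G'$ be admissible, with $d>0$. In this step, precedence refers to the order of $\mathcal G'$. Call $j$ *bad* if some $v_j\notin\Pi'_j$ precedes $j$ and is linked to it given $\Pi'_j$. Call $j$ *good* otherwise. Let $b$ be the number of bad nodes.

Take $T\in\mathcal M$ with label $(i,j)$, and take $v\in T\setminus\{j\}$ outside $\Pi'_j$. Then $j$ is bad:

- if $i=j$, then $v$ is adjacent to $j$ in $\mathcal G$;
- if $i\ne j$ and $i\notin\Pi'_j$, then $i$ is adjacent to $j$ in $\mathcal G$;
- otherwise $i$ is a common child of $v$ and $j$ that lies in $\Pi'_j$.

So $i$ is either bad, or a good $\mathcal G$-child of a bad node that it precedes.

A node $j$ is preceded by at most $L+1$ good $\mathcal G$-children. Indeed, the last of them does not have $j$ as a parent in $\mathcal G'$. Since it is good, it must have all the others as parents. Hence at most $(L+2)b$ nodes $i$ occur as the first entry of the label of a missing set. Each accounts for weight at most $q$, so
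$$|\mathcal M|\le w(\mathcal M)\le(L+2)qb.\tag{14}$$

*Step 4: comparing scores.* Add the arc $v_j\to j$ to $\mathcal G'$ for each bad $j$. The result $\mathcal G''$ is acyclic, and (13) gives $\mathrm{LL}(\mathcal G'')\ge\mathrm{LL}(\mathcal G')+b\Gamma$.

The new arc at $j$ creates as many new sets as there are sets of $\mathcal C(\mathcal G')$ ending in $j$. The latter lie in a family of at most $L+1$ nodes, so at most $(L+1)q$ of them belong to $\mathcal C(\mathcal G)$. The rest belong to $\mathcal A$. Thus
$$d(\mathcal G,\mathcal G'')\le2|\mathcal A|+|\mathcal M|+(L+1)qb.$$
Applying Lemma 3 to $\mathcal G''$ and using (14), we get
$$\mathrm{BIC}(\mathcal G')-\mathrm{BIC}(\mathcal G)\le\tfrac14\lambda\,d(\mathcal G,\mathcal G'')-b\Gamma-\lambda|\mathcal A|+\lambda w(\mathcal M)\le-\tfrac12\lambda|\mathcal A|-b(\Gamma-L^2q).$$
Here $L^2q\le NhL^{-18}<\Gamma$. If $b=0$, then $\mathcal M$ is empty by (14), so $\mathcal A$ is not. In either case the difference is negative. ∎

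## 5 Data sets with many variables

When $n$ is large compared with $N$, independent sampling creates spurious dependencies that exceed the BIC penalty. We therefore design most of the records algebraically, using a version of the quadratic-character construction of Alon et al. [3]. A small fraction of the records then carries the desired dependencies. These need not come from a graph.

**Theorem 3.** *Fix $\delta>0$, let $N$ be sufficiently large, and let $n\le\exp(L^{1.1})$. Assign a number $\alpha_T\in[0,2]$ to each nonempty set $T$ of at most $L+1$ variables. Suppose each variable is the largest element of at most $N/L^{14}$ sets with $\alpha_T\ne0$. Then some binary data set with $N$ records satisfies*
$$ND(S)=\lambda\sum_{\varnothing\ne T\subseteq S}\alpha_T\pm\delta\lambda2^{|S|}\qquad\text{for all }|S|\le L+1.$$

*Proof.* Put $\theta^2=2\lambda/N$, $m=N/L^{14}$ and $t=L^4$. By the prime number theorem with its classical error term, there is a prime $p$ with $\rho:=1-p/N\in[L^{-4},2L^{-4}]$. We build one block of $p$ records and one of $\rho N$ records, with values $\pm1$. The *coefficient* of a distribution at $T$ is the mean of $X_T$.

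*Step 1: the first block.* Choose distinct monic irreducible polynomials $f_1,\dots,f_n$ of degree $r=\lceil2L^{0.1}\rceil$ over $\mathbb F_p$. At least $p^r/(2r)\ge n$ exist, and they have no roots in $\mathbb F_p$. Let $\chi$ be the quadratic character. For $z\in\mathbb F_p$, record $z$ has entries $\chi(f_i(z))$, each then flipped independently with probability $\beta=L^{-0.3}$.

Fix $S$ with $1\le s=|S|\le L+1$. Let $Q$ be the empirical distribution of this block on $S$, and let $\bar Q=\mathbb EQ$. Weil's bound [15, Theorem 5.41] gives $|\sum_z\chi(f(z))|\le(\deg f-1)\sqrt p$ for nonconstant monic squarefree $f$. So the coefficient of $\bar Q$ at a nonempty $T$ has absolute value at most
$$(1-2\beta)^{|T|}\,\frac{r|T|}{\sqrt p}\le\frac r{\beta\sqrt p}=o(\theta).\tag{15}$$
By Fourier inversion, every cell has $\bar Q$-probability at most $2^{-s}+\theta$.

Let $Z=p\|Q-\bar Q\|_2$, with the Euclidean norm over cells. Then $\mathbb EZ\le\sqrt p$. Moreover, $Z$ is the supremum over unit vectors $\phi$ of the centred sum of $\phi$ over the records. The variance of each such sum is at most
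$$V=p\min\{4\beta s,\ 2^{-s}+\theta\}.$$
The first bound holds because a record is changed on $S$ with probability at most $\beta s$. The second follows from the bound on cells.

Talagrand's inequality for suprema of bounded independent centred sums [16] gives $Z\le2\mathbb EZ+O(\sqrt{Vx}+x)$ with probability at least $1-e^{-x}$. With $x=2sL^{1.1}$, the failure probabilities sum to $o(1)$ over all $S$. Since $sV/p\le s\sqrt{4\beta s2^{-s}}+s\theta=O(\sqrt\beta)$, we obtain
$$\|Q-\bar Q\|_2^2=O(L^{0.95}/N)=o(\theta^2).$$
By Parseval's identity and (15), the squared coefficients of $Q$ at the nonempty subsets of $S$ sum to $o(\theta^22^s)$.

*Step 2: the second block.* Let $a_T=\pm\theta\sqrt{\alpha_T}$ with independent random signs, and let $a_T=0$ for sets of more than $L+1$ variables. Put
$$g_i=\rho^{-1}\sum_{T:\,\max T=i}a_TX_{T\setminus\{i\}},\qquad\zeta=\frac{2\theta\sqrt{mt}}\rho\le2L^{-1/2}.$$
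Define $P$ by giving $X_i$ the conditional mean $g_i\mathbf 1_{|g_i|\le\zeta}$, given its predecessors. The law of these predecessors does not depend on the signs in $g_i$.

At any fixed configuration, Hoeffding's inequality gives $|g_i|\le\zeta$ except with probability $2e^{-t}$ over the signs. By Markov's inequality, $P(|g_i|>\zeta)\le e^{-t/2}$ except with probability $2e^{-t/2}$. Since $|g_i|\le N$ always, the coefficient $\hat P(T)$ at a set with largest element $i$ then satisfies
$$\hat P(T)=\rho^{-1}\sum_{T':\,\max T'=i}a_{T'}\hat P(T\triangle T')\pm N^{-1}.$$

Let $M(s)$ be the largest $|\hat P(T)|$ over $1\le|T|\le s$. The term $T'=T$ equals $a_T/\rho$. Apply Hoeffding's inequality to the other terms, conditionally on the earlier signs. Except with probability $2e^{-t}$,
$$|\hat P(T)-a_T/\rho|\le\zeta M(|T|+L)+N^{-1}.\tag{16}$$
We require (16) for all $1\le|T|\le3L^2$.

For $|S|\le L+1$, the function $v_S=\sum_{\varnothing\ne T\subseteq S}a_TX_T$ has at most $(L+1)m$ nonzero terms. At each configuration, $|v_S|\le\rho\zeta\sqrt{L+1}=o(1)$ except with probability $2e^{-t}$. We require these bounds too. Altogether there are $\exp(O(L^{3.1}))$ requirements, so some choice of signs meets them all.

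By (16), $M(s)\le2\theta/\rho+M(s+L)/2$ for $s\le3L^2$. Iterating $\lceil L\rceil$ times and using $M\le1$ gives $M(2L+1)\le5\theta/\rho$. A second use of (16) gives $\rho\hat P(T)=a_T+o(\theta)$ for $1\le|T|\le L+1$.

Draw $\rho N$ independent records from $P$. By Hoeffding's inequality, we may assume that all these coefficients are reproduced within $\sqrt{2t/(\rho N)}$. After multiplication by $\rho$, this error is at most $2/\sqrt N=o(\theta)$.

*Step 3: entropies.* Join the blocks. Relative to the uniform law, the empirical distribution on $S$ has density $1+v+e$, where $v=v_S$. With means now taken under the uniform law,
$$\max|v|=o(1),\qquad\mathbb Ev^2=\theta^2\sum_{\varnothing\neq T\subseteq S}\alpha_T\le2\theta^22^{|S|},\qquad\mathbb Ee^2=o(\theta^22^{|S|}).$$
We have $D(S)=\mathbb E\Phi(v+e)$, where $\Phi(y)=(1+y)\ln(1+y)-y$. Convexity and the inequality $\ln y\le y-1$ give
$$0\le\Phi(v+e)-\Phi(v)-e\ln(1+v)\le\frac{e^2}{1+v}.$$
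Also $\Phi(v)=(1+o(1))v^2/2$. By Cauchy–Schwarz, $D(S)=\frac12\mathbb Ev^2+o(\theta^22^{|S|})$. Multiplying by $N$ completes the proof. ∎

By (3) and Lemma 2, on this data set any two admissible DAGs satisfy
$$\mathrm{BIC}(\mathcal G')-\mathrm{BIC}(\mathcal G)=\lambda\sum_{T\in\mathcal A}(\alpha_T-1)-\lambda\sum_{T\in\mathcal M}(\alpha_T-1)\pm27\delta\lambda d.\tag{17}$$
So BIC can approximate any linear objective on characteristic imsets with coefficients in $[-1,1]$, provided those different from $-1$ meet the sparsity condition. The error is small relative to the distance between the graphs compared.

**Corollary 2.** *For sufficiently large $N$ and $n\le\exp(L^{1.1})$, every DAG on $n$ binary variables with in-degree at most $L-14\log_2L$ is selected by some data set with $N$ records.*

*Proof.* Number the variables topologically. Apply Theorem 3 with $\delta=1/54$, taking $\alpha_T=2$ on $\mathcal C(\mathcal G)$ and $\alpha_T=0$ elsewhere. By (17), every admissible competitor loses at least $\lambda d/2$. ∎

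## 6 Further bounds in particular cases

Our converses restrict the number of variables and use a common entropy bound. The next two theorems show that restrictions of both kinds are needed. Variables are binary, the rarer value is coded as 1, and $N_X$ is the number of ones of $X$.

Both proofs use the same observation. If $X$ and $Y$ have no parents in an optimal DAG, then
$$N\,\mathrm I(X;Y)\le\lambda,\tag{18}$$
because an arc between them costs $\lambda$ and creates no cycle.

**Theorem 4.** *In an optimal DAG on binary variables, at most $\exp(O(L^2))$ nonconstant variables have no parents.*

*Proof.* For two such variables, let $c$ count their common ones and put $\mu=N_XN_Y/N$. By (1) and (18), $|\sqrt c-\sqrt\mu|\le\sqrt\lambda$. Their columns are distinct, since identical nonconstant columns have $N\,\mathrm I\ge\ln N>\lambda$.

Among variables with $N_X<\sqrt{N\lambda}$, every pair has $c\le4\lambda$. Each is therefore identified by the positions of its first $\lfloor4\lambda\rfloor+1$ ones, or of all its ones if it has fewer. There are at most $(N+1)^{4\lambda+1}$ such variables.

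Among the remaining $m$ variables, every pair has $\mu\ge\lambda$, so $|c-\mu|\le3\sqrt{\mu\lambda}$. Their correlation matrix has rank at most $N$, and its off-diagonal entries are at most $\epsilon=6\sqrt{\lambda/N}$ in absolute value. Alon [2] proved that an $m\times m$ matrix with unit diagonal and off-diagonal entries bounded by $\epsilon$, where $m^{-1/2}\le\epsilon<1/4$, has rank $\Omega\big(\ln m/(\epsilon^2\ln(1/\epsilon))\big)$. Hence either $m<\epsilon^{-2}\le N$ or $\ln m=O(L^2)$. ∎

By Lemma 1(b), the tail of an arc is nonconstant. So for even $n\ge\exp(CL^2)$, with $C$ a large constant, even the graph of $n/2$ disjoint arcs is never optimal. The exponent $1.1$ in Corollary 2 cannot be raised above $2$.

**Theorem 5.** *Let $N\ge55$ and let the variables be binary. Suppose that, in an optimal DAG, the parents of $X$ are exactly $Y$ and $Z$, and neither of these has parents. Then*
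$$N_YN_Z>\min\{\sqrt N/e,\ N_X/2\}.$$

*Proof.* Suppose not, and put $\mu=N_YN_Z/N$. By Lemma 1(b), $N_Y,N_Z\ge1$. If some record had $Y=Z=1$, then (1) would give $N\,\mathrm I(Y;Z)>\ln(1/\mu)-1\ge\lambda$, contrary to (18). So no record does.

Consider the $N'\ge N_X$ records with a given value of $X$. Let $a$ and $b$ count the ones of $Y$ and $Z$ among them; both are at most $N'/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, these records contribute at most
$$\frac{N'ab}{(N'-a)(N'-b)}\le\frac{4ab}{N_X}$$
to $N\,\mathrm I(Y;Z|X)$. Hence $N\,\mathrm I(Y;Z|X)\le4N_YN_Z/N_X\le2$.

Now reverse the arc $Z\to X$. This creates no cycle, because the remaining parent of $X$ has no parents. It saves one parameter and changes the likelihood by $N\,\mathrm I(Y;Z)-N\,\mathrm I(Y;Z|X)\ge-2$. Since $\lambda>2$, the score increases, which is a contradiction. ∎

For example, let $X$ be balanced and let $N_Y=N_Z=\lceil N^{1/5}\rceil$. The graph $Y\to X\leftarrow Z$ passes Lemma 1(b) by a factor polynomial in $N$, yet it is never optimal. Thus Theorem 2 does not extend to individually prescribed entropies. Theorem 5 reads only single-variable counts, but it constrains their product, whereas Lemma 1(b) constrains a minimum.

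## 7 Conclusions

We have shown that the known bounds on single families come close to describing all the networks that BIC can return. For large $N$ and $n\le N^{1/1000}$, the description is exact up to an additive constant in the in-degree for binary variables. Under a common entropy bound, it is exact up to a polylogarithmic factor in table size. For binary variables and $n\le\exp(L^{1.1})$, it is exact up to $O(\log\log N)$ parents. Within these ranges, a rule without more information about the data cannot safely exclude any equivalence class, whatever its treewidth, out-degrees or number of arcs.

The results are asymptotic, and we have not optimized the constants. Three questions remain open. Does the constant margin of Theorem 1 persist for every polynomial number of variables? Where between $\exp(L^{1.1})$ and $\exp(O(L^2))$ variables do new structural bounds begin? And which bounds, beyond Theorem 5, govern variables with unequal entropies?
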